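# Multipliers without Singular Continuous Part for Convex Analytic Control Problems with Mixed and Pure State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex optimal control problems with real analytic data it is proved that Karush-Kuhn-Tucker multipliers, whenever they exist, can be chosen as integrable functions plus countably many impulses. Any finite number of mixed and pure state constraints is allowed, with no rank, order or regularity condition. The same holds for non convex analytic problems in two cases: when the control is analytic outside a countable closed set, and when the mixed multipliers are bounded and a strengthened Legendre type condition holds. Examples show that infinitely many impulses may be necessary, and that the result is false for $C^\infty$ data.

**Keywords:** Optimal control, Phase constraints, Non regular mixed constraints, Local maximum principle, Singular measures, Subanalytic sets.

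## 1 Introduction

In a control problem with phase constraints, the Karush-Kuhn-Tucker (KKT) theorem assigns a measure to each pure state constraint and a functional on $L_\infty$ to each mixed constraint. Applications use a simpler rule, in which the multipliers are functions and the costate solves a differential equation between its jumps. Hartl, Sethi and Vickson [13] recorded this rule as an "informal theorem". Bosch and Gómez [7] asked for conditions that justify it when both kinds of constraints are present. They gave an interiority condition which makes the mixed multiplier a bounded function, but the other multiplier remained a general measure.

Absence of a singular component was studied by Aseev [2], and continuity or absolute continuity of the multipliers in [1], [10] and [12]. Bonnans and Hermant [6] treated constraints of any order under Legendre and linear independence conditions. Without independence, the general theory gives a costate of bounded variation, even for convex problems [18]. Non regular mixed constraints lead, in addition, to purely finitely additive multipliers (see [4] and [8]).

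Analytic data give more information in some settings. Pullan [15] obtained piecewise analytic dual solutions of separated continuous linear programs (see also [20]). For single input control-affine systems without phase constraints, Sussmann [22] obtained controls which are analytic on an open dense set. For generic smooth systems of that kind, Boarotto and Sigalotti [5] proved smoothness outside a countable set.

We prove here that, for convex problems with analytic data, *no condition at all is needed to regularize the multipliers*, provided countably many jumps are admitted (Theorem 6). The constraints may be dependent, non regular or without a definite order, and the control may be merely measurable. Under Slater's condition the rule of [13], with countably many jumps, is then necessary and sufficient for optimality (Corollary 7). Theorem 6 also covers the two non convex cases named in the abstract.

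In this generality multipliers are not unique and some of them may be singular, so a good one has to be constructed. Sections 2 and 3 do this for linear systems driven by positive measures. Section 4 reduces the control problem to that case, and Section 5 contains the examples.

## 2 Linear systems with positive measures

Consider the system

$$dx=(Ax+\alpha)\,dt+B\,d\nu,\qquad (Cx+\beta)\,dt+D\,d\nu=0,\qquad \nu\ge 0, \tag{1}$$

whose coefficients are analytic functions of $t$ on an open interval. Here $\nu=(\nu_j)$ is a vector of Radon measures. Functions of bounded variation are taken right continuous.

**Theorem 1:** Let $(x,\nu)$ be a solution of (1) near $[a_0,b_0]$. Then there is a solution which agrees with it outside $(a_0,b_0)$, has the same masses $\nu_j((a_0,b_0))$, and has an analytic state and an analytic density in $(a_0,b_0)$ outside a countable compact set.

We shall use the following *gluing rule*. Suppose a solution is replaced, on each of countably many disjoint open intervals, by another one with the same end states and masses. Then the result is again a solution. Indeed, the new measure is finite, and the contribution of each interval to the variation of constants formula is unchanged. This also holds when $A$ and $\alpha$ are only bounded and measurable.

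We call a set *definable* if it is globally subanalytic. We need the following facts (see [9]).

- Analytic functions restricted to compact boxes are definable, and first order formulas preserve definability.
- Definable families of non empty sets have definable selections.
- A definable set splits into finitely many analytic cells, on which finitely many given definable maps are analytic.
- Taking the closure does not raise the dimension.

To prove that a closed set of times is countable, we shall exclude a non empty perfect subset $K$. Given $K$, let $K_0$ be obtained by deleting its points isolated from one side and the atoms of the measures under discussion. Only countably many points are deleted, so each point of $K_0$ is a limit of $K_0$ from both sides. To *shrink* means to restrict time to a smaller open interval which meets $K$. In this way we can avoid the zeros of any non zero analytic function.

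**Lemma 2:** Let $z:K_0\to\mathbb R^N$ be continuous. After shrinking, there is a definable analytic submanifold $Z\supset z(K_0)$, called a *carrier*, with the following property. Suppose a definable statement holds at $z(t)$ for $t$ in a somewhere dense set $S\subset K_0$. Then, after shrinking again and replacing $Z$ by an open subset, $S$ is dense and the statement holds on all of $Z$. Moreover, the objects whose existence it asserts can be chosen analytically on $Z$.

*Proof.* Choose the interval and a definable set $Y\supset z(K_0)$ so that $\dim Y$ is minimal. If $Y'$ is closed, definable and of smaller dimension, then $z^{-1}(Y')$ is nowhere dense, by minimality. Outside a suitable such $Y'$, the set $Y$ is an analytic manifold, the statement is locally true or locally false, and the selections are analytic. Shrink around a point $t\in S$ which is interior to the closure of $S$ and satisfies $z(t)\notin Y'$. Minimality persists, so the operation can be repeated. ■

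For $a<b$ in $K_0$ we put $\tau=b-a$ and denote by $\Delta$ the increment from $a$ to $b$. The next lemma combines the use of accumulating times, as in [5] and [22], with a constant rank argument in the spirit of [14].

**Lemma 3:** Let $z=(\xi,\sigma):K_0\to\mathbb R^N$ be continuous, with $\xi_1(t)=t$, and let $V$ be a definable set valued map. Suppose that, for each $a\in K_0$, the quotient $\Delta\xi/\tau$ is bounded as $b\downarrow a$ and has all its limit points in $V(z(a))$. After shrinking, there are a carrier $Z$, analytic vector fields $X_0,\dots,X_L$ on $Z$, and a sign and a *level* $l(j)\in\{-1,0,\dots,L\}$ for each $\sigma_j$, such that:

1. For each $a$ in a dense subset of $K_0$ there is a sequence $b\downarrow a$ with scales $\tau=\tau_0\ll\tau_1\ll\dots\ll\tau_L\to0$. Along it, $\Delta\sigma_j=o(\tau)$ if $l(j)=-1$. Otherwise $\Delta\sigma_j/\tau_{l(j)}$ has a finite non zero limit of the given sign.
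2. The $\xi$-part of $X_0(z)$ lies in $V(z)$ and has time component $1$. The $\xi$-part of $X_l$ is zero for $l\ge1$.
3. The $\sigma_j$-component of $X_l$ vanishes if $l>l(j)$, and is non zero with the given sign if $l=l(j)$.

*Proof.* By Lemma 2 we may assume that every coordinate projection has constant rank on $Z$. For each $a$, choose a sequence along which $\Delta\xi/\tau$ converges, the $\Delta\sigma_j$ have constant signs, and all ratios among $\tau$ and the non zero $|\Delta\sigma_j|$ converge in $[0,\infty]$. This defines scales, levels and signs. There are finitely many patterns, so one of them occurs for a somewhere dense set of $a$.

Fix such an $a$, and let $\pi_l$ delete the coordinates of level greater than $l$. By the rank theorem, $\pi_l$ maps a neighborhood of $z(a)$ in $Z$ onto a submanifold with tangent space $\pi_lT_{z(a)}Z$. Hence the limit of $\pi_l\Delta z/\tau_l$ is the projection of a tangent vector $X_l$. These vectors satisfy 2 and 3 at $z(a)$. Their existence is a definable statement, so Lemma 2 applies. ■

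After shrinking, we can choose constants $1\ll R_1\ll\dots\ll R_L$ so that

$$X=X_0+\sum_{l\ge1}R_lX_l \tag{2}$$

has $\sigma_j$-component zero if $l(j)=-1$, and non zero with the given sign otherwise.

**Lemma 4:** Let a solution of (1) satisfy an analytic relation $P(t,x(t))=0$, possibly the trivial one. After shrinking, through each point $(a,x(a))$, $a\in K_0$, there passes an analytic solution of (1), defined on the whole interval and satisfying $P=0$. For each $j$, the density $\nu_j$ is either positive for all these solutions or zero for all of them.

*Proof.* Put $\sigma=\int d\nu$ and $\xi=(t,\,x-B\sigma,\,D\sigma)$. Then

$$\dot\xi=(1,\ Ax+\alpha-\dot B\sigma,\ \dot D\sigma-Cx-\beta)$$

is an analytic function of $(\xi,\sigma)$, so Lemma 3 applies. By Lemma 2, the relations $\xi_3=D\sigma$ and $P=0$ hold on $Z$. The orbits of (2) are the required solutions. ■

## 3 Proof of the theorem for linear systems

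Add the functions $\int d\nu_j$ to the state, so that masses are preserved together with end states. Let $\mathcal S$ be the set of solutions which agree with the given one outside $(a_0,b_0)$. It is closed under countable convex combinations.

For each $j$ and each rational interval, choose, if there is one, an element of $\mathcal S$ with $d\nu_j\ge c\,dt$ on that interval for some $c>0$. Combining these elements and the given solution with positive weights, we may assume that $(x,\nu)$ is *maximal*: it has every local lower bound of this kind that some element of $\mathcal S$ has, with a possibly smaller $c$.

Call $t\in(a_0,b_0)$ *good* if two conditions hold near $t$. First, each $\nu_j$ either vanishes or satisfies $d\nu_j\ge c\,dt$ with $c>0$. Second, after deleting the vanishing components, the system can be reduced as in Step 1 to

$$dx=B\,d\omega,\qquad d\nu=(\beta+Fx)\,dt+G\,d\omega\ \ge0. \tag{3}$$

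Here $\omega$ is a free signed vector measure, the coefficients are analytic, and the columns of $B(t)$, for $t$ in any subinterval, span the state space.

Steps 1 to 4 show that all but countably many points are good. Suppose, on the contrary, that a perfect set $K$ contains no good point.

**Step 1. Reduction.** Shrink so that the number of vanishing components of $\nu$ is maximal, and delete them. Then

$$\text{no }\nu_j\text{ vanishes on an open interval which meets }K. \tag{4}$$

We follow the structure algorithm [21], shrinking whenever necessary. If $D$ does not have full row rank, row operations produce an equation $c(t)x+c_0(t)=0$. If $c\equiv0$ we delete it. Otherwise we take $cx+c_0$ as a state coordinate, set it equal to zero, and regard its differential equation as a constraint. This lowers the state dimension. After finitely many operations $D$ has full row rank.

Now solve the constraint for $d\nu$, with the columns of $G$ spanning $\ker D$. Subtract the signed solution with $\omega=0$ through one point of the graph of $x$, and multiply by the inverse fundamental matrix. Finally restrict the state to the span of the columns of all the $B(t)$. By analyticity this span is the same over every subinterval, and we obtain (3).

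We may also assume that each minor of the matrix $(I,G)$ is identically zero or nowhere zero. Then the cones

$$G(t)^{\mathrm T}\mathbb R^k_+\qquad\text{and}\qquad \mathbb R^k_++\operatorname{im}G(t), \tag{5}$$

where $k$ is the number of components of $\nu$, have closed graphs in $t$. Indeed, every element is a non negative combination of independent generators, and these remain independent in the limit.

**Step 2. Strictly positive solutions.** We claim that, after shrinking, each $a\in K_0$ admits an analytic solution $(x^+,\nu^+)$ with $x^+(a)=x(a)$ and with all densities positive on some interval $(a,a+\delta)$.

Let $(x^a,\nu^a)$ be the solutions given by Lemma 4, and let $J$ be the set of $j$ with $\nu^a_j\equiv0$. Fix $a_*\in K_0$. Consider the ring of differential operators with coefficients meromorphic at $a_*$, ordered by the sign of the leading coefficient just to the right of $a_*$. It is a left and right Ore domain, so its order extends to its skew field of fractions [11].

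Over an ordered skew field, Fourier-Motzkin elimination gives the usual alternative (see [3]). Either a column $p$ satisfies $Mp=0$ and $Np>0$, or there are rows $\Lambda$ and $Y\ge0$, $Y\ne0$, with $\Lambda M+YN=0$. Apply this to

$$\dot r-Bv=0,\qquad (Fr+Gv)_j>0\quad(j\in J).$$

Clear denominators, on the right for $p$ and on the left for $(\Lambda,Y)$. Then shrink to the right of $a_*$, so that all coefficients are analytic and the positive operators have positive leading coefficients.

In the first case put $(r,v)=p\,[(t-a)^s]$, with $s$ a large integer. Then $r$ and $v$ vanish at $a$, and $(Fr+Gv)_j>0$ just to the right of $a$ for $j\in J$. Thus $x^+=x^a+r$ has the required properties.

In the second case apply the operator identity to the difference between the given solution and $(x^a,\nu^a)$, extended by zero for $t<a$. We get $\sum_{j\in J}Y_j(1_{t>a}\nu_j)=0$ as distributions. Testing with $(b-t)_+^s$, cut off to the left of $a$, gives

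$$\sum_{j\in J}\int_a^bY_j^*\big[(b-t)^s\big]\,d\nu_j=0,$$

where $Y_j^*$ is the formal adjoint. If $Y_j\ne0$, $s$ is large and $b-a$ is small, the integrand is positive on $[a,b)$. This contradicts (4), and the claim follows.

Reversing time and shrinking again, we also obtain strictly positive solutions $(x^-,\nu^-)$ arriving at $x(b)$, for each $b\in K_0$. Choose successively $a$, $b$, and then $a',b'$ in $K_0$, with $a<a'<b'<b$, so that $x^+$ starts from $x(a)$, $x^-$ arrives at $x(b)$, and both are strictly positive on $[a',b']$.

**Step 3. A dual solution.** Let $\mathcal A$ be the convex set of functions $\beta+Fr+Gv$ on $[a',b']$, where $v$ is continuous, $\dot r=Bv$, and the end points lie on the segments

$$r(a')\in[x(a'),x^+(a')],\qquad r(b')\in[x(b'),x^-(b')].$$

By controllability, all these pairs of end points occur.

Suppose an element of $\mathcal A$ is strictly positive. Join it to $x$ by convex combinations with $x^+$ on $[a,a']$ and with $x^-$ on $[b',b]$. This gives an element of $\mathcal S$, and by maximality the points of $K\cap(a',b')$ are good, a contradiction.

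Hence, by separation, there is a measure $\mu\ge0$, $\mu\neq0$, with

$$\int_{[a',b']}\langle\varphi,d\mu\rangle\le0,\qquad\varphi\in\mathcal A. \tag{6}$$

The functional $\int\langle Fr+Gv,d\mu\rangle$ must vanish when $r(a')=r(b')=0$. So it equals $\langle y_2,r(b')\rangle-\langle y_1,r(a')\rangle$ for some vectors $y_1,y_2$. Put $y(t)=y_1+\int_{[a',t]}F^{\mathrm T}d\mu$. Integration by parts, with $r(b')=0$, gives

$$dy=F^{\mathrm T}d\mu,\qquad B^{\mathrm T}y\,dt=G^{\mathrm T}d\mu. \tag{7}$$

Define $d\gamma=\langle\beta,d\mu\rangle$. For every $\varphi=\beta+Fr+Gv$ with $v$ continuous and $\dot r=Bv$, we have

$$d(\langle y,r\rangle+\gamma)=\langle\varphi,d\mu\rangle. \tag{8}$$

The function $P=\langle y,x\rangle+\gamma$ is non decreasing. In fact,

$$dP=\langle B^{\mathrm T}y(t),d\omega\rangle+\langle\beta+Fx(t-),d\mu\rangle.$$

Its absolutely continuous part is the scalar product of the densities of $\mu$ and $\nu$. The vectors $B^{\mathrm T}y(t)$ and $\beta+Fx(t-)$ belong to the respective cones (5) almost everywhere, hence everywhere by closedness. The singular parts satisfy $G\,d\omega^s\ge0$ and $G^{\mathrm T}d\mu^s=0$. So the singular part of $dP$ is non negative too.

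Use (6) and (8) with the end points of $x$:

$$P(b'-)-P(a')+\sum_{t=a',b'}\langle\beta+Fx(t),\mu\{t\}\rangle\le0.$$

All terms are non negative, so $P$ is constant on $(a',b')$.

If $\mu$ vanished on $(a',b')$, then (6) with the end points $x^+(a')$ and $x^-(b')$ would give

$$\langle\nu^+(a'),\mu\{a'\}\rangle+\langle\nu^-(b'),\mu\{b'\}\rangle\le0,$$

which is impossible. Therefore, by (8),

$$0<\int_{(a',b')}\langle\nu^+,d\mu\rangle=\Big[\langle y,x^+-x\rangle\Big]_{a'}^{b'-}.$$

Thus $y(a')\ne0$ or $y(b'-)\ne0$, and we can shrink to an interval on which $y$ never vanishes.

**Step 4. The contradiction.** Equations (3), (7) and the equation for $\gamma$ form a system of type (1), with measure $(\nu,\mu)$. Apply Lemma 4 to it, with the relation $P=\text{const}$. Along the resulting analytic solutions the densities of $\mu$ and $\nu$ are orthogonal. So the two fixed sets of indices on which they are positive are disjoint.

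Take any $a<b$ in $K_0$. Let $(x^a,\nu^a)$ be the primal part of the analytic solution through the point at time $a$. Let $(y^b,\mu^b)$ be the dual part of the one through the point at time $b$. Since $\langle\mu^b,\nu^a\rangle=0$ and $P$ is constant,

$$d\langle y^b,x-x^a\rangle=\langle\mu^b,d\nu\rangle\ge0,\qquad d\langle y,x-x^a\rangle=-\langle\nu^a,d\mu\rangle\le0.$$

Both functions vanish at $a$, and they agree at $b$. Hence $\int_a^b\langle\mu^b,d\nu\rangle=0$.

If $\mu^b\equiv0$, then (7) and controllability give $y^b=0$, whereas $y^b(b)=y(b)\ne0$. So some $\mu^b_j$ is positive, and $\nu_j$ vanishes on $(a,b)$. This contradicts (4).

**Step 5. Smoothing.** Divide the open set of good points, in a locally finite way, into intervals on whose closures (3) holds and $d\nu_j\ge c\,dt$ for all remaining $j$. Partition one such interval into finitely many open cells, each of length and $|\omega|$-mass at most $\varepsilon$. Keep the atoms at the division points, and replace $\omega$ on each cell by its mean density.

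The state changes uniformly by $O(\varepsilon)$. On a cell $E$, the new density of $\nu$ is $\nu(E)/|E|+O(\varepsilon)$. By controllability, the end state is restored by adding $B^{\mathrm T}\theta\,dt$ to $d\omega$, with a constant vector $\theta=O(\varepsilon)$. For small $\varepsilon$ the densities remain positive, and they are piecewise analytic.

The gluing rule completes the proof. All the division points, the non good points and $a_0,b_0$ form a countable compact set. ■

## 4 Optimal control problems with mixed and pure constraints

We study the problem

$$\begin{array}{ll}\min&\displaystyle\int_{t_0}^{t_1}f(x,u,t)\,dt\\[2mm] s.t.&\dot x=h(x,u,t),\quad x(t_0),\ x(t_1)\text{ given},\quad u\in L_\infty([t_0,t_1],\mathbb R^m),\\ &g_i(x(t),u(t),t)\le0\quad a.e.,\qquad i=1,\dots,p.\end{array} \tag{9}$$

The data are real analytic near $\mathbb R^n\times\mathbb R^m\times[t_0,t_1]$. Pure state constraints are the $g_i$ which do not depend on $u$, and a control set is described by those which do not depend on $x$. The problem is *convex* if $h$ is affine and $f,g_i$ are convex in $w=(x,u)$.

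Let $w_0=(x_0,u_0)$ be feasible. Denote by $\mu_0$ the image of Lebesgue measure under $t\mapsto(t,u_0(t))$, and by $\Gamma$ its support. This is the *closure in measure* of Dubovitskii and Milyutin (see [8]). At $(t,u)\in\Gamma$, all functions are evaluated at $w=(x_0(t),u)$. Put $H=\psi^{\mathrm T}h-\lambda_0f$.

**Definition 5:** A *multiplier* consists of $\lambda_0\ge0$, a function $\psi$ of bounded variation, and finite measures $\mu_i\ge0$ on $\Gamma\cap\{g_i=0\}$, such that

$$d\psi=-H_x\,dt+\sum_{i=1}^p g_{ix}\,d\mu_i,\qquad\qquad H_u\,d\mu_0=\sum_{i=1}^pg_{iu}\,d\mu_i. \tag{10}$$

The first equation is projected on the time axis, and the second holds on $\Gamma$. The multiplier is *classical* if there is a countable compact set $\Sigma$ of times outside which $d\mu_i=\rho_i(t)\,d\mu_0$, with $\rho$ and $\psi$ analytic.

KKT functionals $y_i^*\in(L_\infty)'$, as in [7], give a multiplier through $\int\varphi\,d\mu_i=y_i^*[\varphi(\cdot,u_0(\cdot))]$. To see this, define $\psi$ by the first equation of (10) and the end point multiplier, and test stationarity with the variations $\varphi(t,u_0(t))$.

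For a classical multiplier put $\mathcal H=H-\sum_i\rho_ig_i$. Then

$$\begin{gathered}\rho\in L_1,\qquad\rho\ge0,\qquad\rho_ig_i=0,\qquad\mathcal H_u=0\quad a.e.,\\ \psi(t)=\psi(t_0-)-\int_{t_0}^t\mathcal H_x\,ds+\sum_{s\in\Sigma,\ s\le t}\ \sum_i\int_{\{s\}\times\mathbb R^m}g_{ix}\,d\mu_i,\end{gathered}$$

and the impulses over $\Sigma$ satisfy $\sum_ig_{iu}\,d\mu_i=0$. This is the local maximum principle in the form used in applications.

**Theorem 6 (Regularization of the multipliers):** Let $(x_0,u_0)$ be feasible for the analytic problem (9), with a multiplier $(\lambda_0,\psi,\mu)$. Assume one of the following conditions.

(a) The problem is convex.

(b) For each $g_i$ which depends on $u$ we have $d\mu_i=\rho_i\,d\mu_0$, with $\rho_i\in L_\infty$. Moreover, there are $c>0$ and a compact subanalytic set $U$ containing the values of $u_0$ such that, with $\mathcal H$ formed from these $\rho_i$,

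$$\mathcal H(x_0(t),u_0(t),t)-\mathcal H(x_0(t),u,t)\ge c\,|u-u_0(t)|^2,\qquad u\in U,\ \ a.e.\ t. \tag{11}$$

(c) The control $u_0$ is analytic outside a countable closed set.

Then $(x_0,u_0)$ has a classical multiplier with the same $\lambda_0$, the same $\psi(t_0-)$ and $\psi(t_1)$, and the same masses $\mu_i(\Gamma)$.

Thus normality, non triviality and any transversality conditions are preserved, and the theorem applies equally to other end point conditions. In (b), boundedness of the mixed multiplier is the property that condition (20) of [7] is designed to give. Inequality (11) holds if $U$ is convex and $\mathcal H_{uu}\le-2cI$ on $U$.

**Corollary 7:** Let the analytic problem (9) be convex, and suppose some feasible process satisfies $g_i\le-\varepsilon<0$ a.e. for all $i$. Then a feasible process is optimal if and only if it has a classical multiplier with $\lambda_0=1$.

Indeed, Slater's condition gives KKT functionals with $\lambda_0=1$, and Theorem 6 applies. The converse is the usual sufficiency argument for convex problems.

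*Proof of Theorem 6.* We shall show that, outside a countable closed set, the given multiplier is locally a multiplier of an *analytic* process. Theorem 1 then applies. The comparison of processes uses the monotonicity of $\langle\psi-\bar\psi,x-\bar x\rangle$, familiar from convex Hamiltonian systems [17], together with the following lemma.

**Lemma 8:** Let $Z$ be a carrier of $z$, where $z_1(t)=t$, and let $X$ be an analytic vector field on $Z$ with time component $1$. Let $Q$ be an analytic symmetric function of two points, with $Q(z,z)=0$, which is non decreasing in time along every pair of orbits. Then there are $a<b$ in $K_0$ and an orbit $\bar z$ with

$$Q(z(b),\bar z(b))\le Q(z(a),\bar z(a)).$$

*Proof.* Let $d=\dim Z$. Shrink into a compact flow box with coordinates $(t,s)$, where $s\in S\subset\mathbb R^{d-1}$ labels the orbits, and write $Q_t(s,s')$. Say that $(b,s')$ *dominates* $(a,s)$ if $a<b$ and

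$$Q_b(s',e)>Q_a(s,e)\qquad\text{for all }e\in S.$$

If the lemma fails, every $z(a)$ is dominated by points arbitrarily near it. This statement is definable, so it holds on an open subset of $Z$.

Select definably a point $T(y,\varepsilon)$ which dominates $y$ and lies at distance less than $\varepsilon$ from it. By cell decomposition, $T$ is continuous on $O\times(0,\varepsilon_0]$ for some open set $O$ and some $\varepsilon_0>0$. It extends continuously by $T(y,0)=y$.

Take $(a_0,s_0)\in O$, a small $\varepsilon>0$, and $a_i=a_0+i\varepsilon$. For $\theta\in\mathbb R^d$ with $|\theta|=\varepsilon$, define successively

$$s_i(\theta)=\text{the label of }T\big((a_{i-1},s_{i-1}(\theta)),\ \max(\theta_i,0)\big),\qquad i=1,\dots,d.$$

At step $i$ at most one of the two labels belonging to $\theta$ and $-\theta$ moves, and the other can serve as $e$. Hence $Q_{a_i}(s_i(\theta),s_i(-\theta))$ is non decreasing in $i$, and it increases strictly when $\theta_i\ne0$. It starts from zero. Therefore $s_d(\theta)\ne s_d(-\theta)$ for all $\theta$.

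But $s_d$ is a continuous map from a $(d-1)$-sphere to $\mathbb R^{d-1}$. This contradicts the Borsuk-Ulam theorem. ■

In case (a) we make two reductions. Introduce a state with $\dot x_{n+1}=u_{m+1}$ and the active constraint $f-u_{m+1}\le0$, with costate $-\lambda_0$ and measure $\lambda_0\mu_0$. By (10), this costate is constant and determines that measure, so we may assume $f=0$. After an analytic affine change of the state we may also assume $h=B(t)u$.

Write $\nabla$ for the gradient in $w$. If $g_i(w)=0\ge g_i(w')$, convexity gives

$$\langle\nabla g_i(w),w-w'\rangle\ge0,\quad\text{with equality only if }g_i(w')=0\text{ and }\nabla g_i(w')=\nabla g_i(w). \tag{12}$$

**Lemma 9:** In case (a), every time outside a countable closed set has a neighborhood on which there is an analytic process $\bar w=(\bar x,\bar u)$ with $\dot{\bar x}=B\bar u$, $g(\bar w,t)\le0$ and

$$\langle\nabla g_i(w),w-\bar w(t)\rangle=0\qquad\mu_i\text{-a.e., for all }i. \tag{13}$$

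*Proof.* The exceptional times form a closed set. So it suffices to find $\bar w$ on an interval meeting a given perfect set $K$.

*Geometry of the constraints.* Fix a closed ball containing the values of $w_0$. Let $W(t)$ be the set of its points satisfying $g(\cdot,t)\le0$. Let $M$ be a carrier of $(t,x_0(t))$.

For $(t,x)\in M$, let $I$ be the set of $i$ such that $g_i$ vanishes at all points of $W(t)$ with state $x$. By Lemma 2 we may assume that $I$ is constant. By convexity and Lemma 2, there is an analytic selection $w^*(t,x)\in W(t)$, with state $x$, such that $g_j(w^*)<0$ for $j\notin I$. Put $n_i=\nabla g_i(w^*)$ for $i\in I$.

We use a theorem of Schulz [19]. Let $\varphi$ be smooth and convex, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$, and of finite order on every line through $0$. Then, in suitable orthonormal coordinates, $\varphi$ is comparable near $0$ to $\sum_k|y_k|^{\kappa_k}$, with even integers $\kappa_k\ge2$. If $\varphi$ is analytic and convex on the whole space, it is invariant along the lines of infinite order. The theorem then applies on their orthogonal complement, and the estimate extends to any ball.

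Hence there are orthonormal vectors $e_{ik}$ such that, with $y_{ik}=\langle e_{ik},w-w^*\rangle$ and $w$ in a fixed large ball,

$$c\sum_k|y_{ik}|^{\kappa_{ik}}\le g_i(w)-\langle n_i,w-w^*\rangle\le C\sum_k|y_{ik}|^{\kappa_{ik}},\qquad\nabla g_i(w)=n_i+\sum_k\ell_{ik}e_{ik}, \tag{14}$$

for some coefficients $\ell_{ik}$. By Baire's theorem and Lemma 2, we may take the exponents and $c,C$ constant on $M$, and the $e_{ik}$ analytic. If $w\in W(t)$ has state $x$, then $g_i$ vanishes on the segment $[w^*,w]$, and so

$$\langle n_i,w-w^*\rangle=0,\qquad y_{ik}=0,\qquad\ell_{ik}=0. \tag{15}$$

Since $x_0$ is Lipschitz, we may assume $dt\ne0$ on $M$. Extend $w^*,n_i,e_{ik}$ off $M$ by a local analytic retraction which preserves $t$. Shrink so that they are defined along $(t,x_0(t))$.

*Application of Lemma 3.* For $i\in I$ define functions of time by $d\eta_i=d\mu_i$ and $d\lambda_{ik}=\ell_{ik}\,d\mu_i$. Let $\sigma=(\eta,\lambda)$, and let $N(t,x)$ be the matrix with columns $n_i,e_{ik}$. Put

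$$\Psi=\Big(\psi,\int B^{\mathrm T}\psi\,dt\Big),\qquad\Omega=\Psi-N\sigma,\qquad\xi=(t,x_0,\Psi_2,\Omega).$$

By (10),

$$d\Omega+\dot N\sigma\,dt=\sum_{j\notin I}\nabla g_j\,d\mu_j.$$

Fix $a\in K_0$ and $w'=(x_0(a),u')\in W(a)$. Then

$$\sum_i\int_a^b\langle\nabla g_i,w-w'\rangle\,d\mu_i=\int_a^b\langle x_0-x_0(a),d\psi\rangle+\int_a^b\langle B^{\mathrm T}\psi,u_0-u'\rangle\,dt. \tag{16}$$

The $i$-th term on the left is at least $-\int_a^bg_i(w',t)\,d\mu_i\ge-o(\tau)$. The right side is $O(\tau)$. Taking $w'=w^*$, we see that $\mu_j$ has mass $O(\tau)$ over $[a,b]$ for $j\notin I$. So $\Delta\xi/\tau$ is bounded.

Now pass to a sequence along which the mean of $u_0$ over $[a,b]$ converges, and let $u'$ be its limit. By convexity, $w'\in W(a)$. The right side of (16) is now $o(\tau)$, and hence so is each term on the left. For $w''\in W(a)$ we also have $\langle\nabla g_j,w''-w\rangle\le g_j(w'',t)\le C\tau$, $\mu_j$-a.e. Consequently every limit of $\tau^{-1}\sum_{j\notin I}\int_a^b\nabla g_j\,d\mu_j$ is an outer normal to $W(a)$ at $w'$.

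Thus Lemma 3 applies, with $V$ the set of velocities for which, for some $(x,u)\in W(t)$,

$$\dot t=1,\quad\dot x=Bu,\quad\dot\Psi_2=B^{\mathrm T}\psi,\quad\dot\Omega+\dot N\sigma\text{ is an outer normal to }W(t)\text{ at }(x,u).$$

Here $\dot N=N_t+N_xBu$ and $\psi=(\Omega+N\sigma)_1$. By Lemma 2 we may assume that on $Z$ we have $(t,x)\in M$ and $\Psi_2=(\Omega+N\sigma)_2$, and that the control $u$ belonging to $X_0$ is analytic.

Consider an orbit, marked by bars, of a field $X_0+\sum_{l\ge1}c_lX_l$, and suppose $\dot{\bar\eta}\ge0$. It gives an analytic process $\bar w(t)\in W(t)$. The vector $(\dot{\bar\psi},B^{\mathrm T}\bar\psi)$ is the sum of $N\dot{\bar\sigma}$ and an outer normal at $\bar w$. By (14) and (15), for all $w\in W(t)$,

$$\langle(\dot{\bar\psi},B^{\mathrm T}\bar\psi),w-\bar w\rangle\le E(t):=\sum_{i,k}\sup_{s\ge0}\big(|\dot{\bar\lambda}_{ik}|\,s-c\,\dot{\bar\eta}_i\,s^{\kappa_{ik}}\big). \tag{17}$$

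Together with (10), this yields

$$d\langle\psi-\bar\psi,x_0-\bar x\rangle\ge\sum_i\langle\nabla g_i,w-\bar w\rangle\,d\mu_i-E\,dt. \tag{18}$$

*Every $\lambda_{ik}$ has level $-1$.* Suppose not. Take $a$ and a sequence $b\downarrow a$ as in Lemma 3, so that $\tau=O(|\Delta\lambda|)$. Define

$$\beta_i=\langle\nabla g_i,w-w^*\rangle\ge0,\qquad\zeta=\sum_{i\in I}\int_a^b\beta_i\,d\mu_i.$$

We shall bound $\zeta$ by a small fraction of itself.

Apply the gradient inequality between $w$ and $w^*+se_{ik}$, and then (14). We get

$$\beta_i\ge s\,\ell_{ik}-C|s|^{\kappa_{ik}},\qquad|s|\le1,\quad\mu_i\text{-a.e.}$$

In particular $\ell_{ik}^2=O(\beta_i)$. By (15), $\ell_{ik}\to0$ uniformly on $\Gamma$ as $t\to a$, so $\Delta\lambda_{ik}=o(\Delta\eta_i)$. Therefore, if $\lambda_{ik}$ has level $l'\ge0$, then $\eta_i$ has a level $l>l'$. For such a pair, write $\kappa=\kappa_{ik}$, integrate the last inequality and optimize over $s$. The optimal $s$ tends to zero, and we obtain

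$$\big(|\Delta\lambda_{ik}|^{\kappa}/\Delta\eta_i\big)^{1/(\kappa-1)}\le C\zeta. \tag{19}$$

In particular $\zeta>0$. By the Cauchy-Schwarz inequality,

$$\tau^2+|\Delta\lambda|^2=O(|\Delta\eta|\,\zeta)=o(\zeta). \tag{20}$$

Let $R_0=1$, and let $R_1,\dots,R_L$ be positive constants. Follow, from $z(a)$ and during $[a,b]$, the orbit of

$$X_0+\sum_{l\ge1}R_l\frac{\tau_l}{\tau}X_l.$$

Its length tends to zero, so it exists for $b$ near $a$. A coordinate $\bar\sigma_j$ of level $-1$ is constant. For a coordinate of level $l\ge0$, the ratio of $\tau\dot{\bar\sigma}_j$ to $R_l\Delta\sigma_j$ eventually lies between positive constants independent of the $R$'s. In particular $\dot{\bar\eta}\ge0$.

By (19), the term $(i,k)$ of $\int_a^bE\,dt$ is at most $C(R_{l'}^{\kappa}/R_l)^{1/(\kappa-1)}\zeta$. Since $l>l'$, we can fix the $R_l$, increasing fast enough, so that

$$\int_a^bE\,dt\le\zeta/4. \tag{21}$$

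In (18), the terms with $i\notin I$ are non negative by (12). For $i\in I$, with $n_i,e_{ik},w^*$ evaluated at $(t,x_0(t))$,

$$\langle\nabla g_i,w-\bar w\rangle=\beta_i-\langle n_i,\bar w-w^*\rangle-\sum_k\ell_{ik}\langle e_{ik},\bar w-w^*\rangle\ge\tfrac12\beta_i-C\tau^2. \tag{22}$$

Indeed, $\langle n_i,\bar w-w^*\rangle\le0$ by (14). Also $\langle e_{ik},\bar w-w^*\rangle=O(\tau)$, because by (15) it vanishes when $e_{ik}$ and $w^*$ are evaluated at $(t,\bar x(t))$.

It remains to estimate the left side of (18). Let $\delta$ denote the difference between values at $z(b)$ and $\bar z(b)$. We have $\delta\xi=O(\tau)$, $\delta w^*=O(\tau)$ and $\delta\lambda=O(|\Delta\lambda|)$. Moreover $\langle n_i,\delta w^*\rangle=O(\tau^2)$, since $g_i(w^*)=0$ at both points. Hence, by (20),

$$\langle\delta\psi,\delta x\rangle=\langle\delta\Psi,\delta w^*\rangle+O(\tau^2)=\langle N\delta\sigma,\delta w^*\rangle+O(\tau^2)=O(\tau^2+\tau|\Delta\lambda|)=o(\zeta).$$

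Integrating (18) and using (21) and (22), we get $o(\zeta)\ge\zeta/2-\zeta/4-o(\zeta)$, a contradiction.

*Conclusion.* The orbits of (2) therefore have $\dot{\bar\lambda}=0$ and $\dot{\bar\eta}\ge0$, so $E=0$. By (17), $Q=\langle\psi-\psi',x-x'\rangle$ is non decreasing along pairs of orbits. Take $a,b$ and the orbit given by Lemma 8. Then (18) and (12) give (13) on $(a,b)$, an interval which meets $K$. ■

**Lemma 10:** Condition (b) implies condition (c), after modifying $u_0$ on a null set.

*Proof.* Again fix a perfect set $K$. Denote the pure constraints by $q_j$, and the distribution functions in time of their measures by $\eta_j$. Reserve $g$ for the other constraints.

Let $\mathcal C$ be the set of $(t,x,\psi,u,\rho)$ in a large compact box with $u\in U$, $q\le0$, $g\le0$, $\rho\ge0$ and $\rho^{\mathrm T}g=0$, which satisfy the growth inequality (11) with $(x,u)$ in place of $(x_0(t),u_0(t))$. It is compact and definable. Put

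$$\sigma=\eta,\qquad\xi=\Big(t,\ x_0,\ \int u_0\,dt,\ \psi-\sum_j\eta_jq_{jx}\Big).$$

Let $V(z)$ be the convex hull of the vectors

$$\Big(1,\ h,\ u,\ -\mathcal H_x-\sum_j\eta_j(q_{jxx}h+q_{jxt})\Big)$$

over the elements of $\mathcal C$ with the given $(t,x,\psi)$. This map is upper semicontinuous with compact convex values, so Lemma 3 applies. We may assume that each $q_j$ is either zero or negative on $Z$. In the latter case $\eta_j$ has level $-1$. So, along the orbits of (2), $\eta_j$ is non decreasing and increases only where $q_j=0$.

Take two elements of $\mathcal C$ with the same $t$, and write $\delta$ for differences. By (11) and Taylor's formula,

$$\mathcal H(x,u)+\mathcal H_x(x,u)(x'-x)-\mathcal H(x',u')\ge c|\delta u|^2-C|\delta x|(|\delta x|+|\delta u|),$$

where $\mathcal H$ uses the first pair $(\psi,\rho)$. Add the symmetric inequality and use $\langle\delta\rho,\delta g\rangle\ge0$:

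$$\langle\delta\psi,\delta h\rangle-\langle\delta\mathcal H_x,\delta x\rangle\ge2c|\delta u|^2-2C|\delta x|(|\delta x|+|\delta u|). \tag{23}$$

Also, $q_j(x)=0\ge q_j(x')$ implies $\langle q_{jx}(x),x-x'\rangle\ge-C_1|\delta x|^2$. Define

$$Q=\langle\delta\psi,\delta x\rangle+\Big(C_1\sum_j(\eta_j+\eta_j')+C_2(t-t_*)\Big)|\delta x|^2,$$

with $t_*\in K_0$, and shrink so that $C_2|t-t_*|\le1$.

As a function of $(\xi,\eta,\xi',\eta')$, $Q$ is affine in $(\eta,\eta')$. The coefficient of each $\eta_j$ or $\eta_j'$ is non negative wherever that variable increases. The large parenthesis is bounded independently of $C_2$. So, by (23), for large $C_2$ the derivative of $Q$ along two of the vectors generating $V$ is at least $c|\delta u|^2$. By convexity this bound extends to $V$, with $u$ the third component of the velocity.

Thus $dQ\ge c|\delta u|^2dt$ for two orbits, and also for $z$ and an orbit. Lemma 8 shows that $u_0$ agrees a.e. with an analytic function on an interval meeting $K$. ■

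We now finish the proof of Theorem 6. In cases (b) and (c) put $\bar w=w_0$. In case (a) take the local processes of Lemma 9. By (12) and (13),

$$g_i(\bar w)=0,\qquad\nabla g_i(\bar w)=\nabla g_i(w),\qquad\mu_i\text{-a.e.}$$

Divide the complement of the exceptional countable set, in a locally finite way, into open intervals such that some $\bar w$ is analytic near the closure of each. Subdivide further, so that on each interval every $g_i(\bar w(t),t)$ is identically zero or negative.

On such an interval $(a,b)$, let $\nu_i$ be the time projections of the $\mu_i$ with active indices. They satisfy

$$d\psi=-H_x(\bar w)\,dt+\sum_ig_{ix}(\bar w)\,d\nu_i,\qquad H_u(\bar w)\,dt=\sum_ig_{iu}(\bar w)\,d\nu_i.$$

This is a system of type (1). Let $(\tilde\psi,\tilde\nu)$ be the solution given by Theorem 1. Lift $\tilde\nu$ to a measure $\tilde\mu$ on $\Gamma$: put its density on the graph of $u_0$, and each atom at one point of $\Gamma$ over its time. In cases (b) and (c), this satisfies Definition 5 on $(a,b)$.

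In case (a) we must return from $\bar w$ to $w_0$. Since the end values of $\tilde\psi$ and $\psi$ agree, (10) and (13) give

$$\sum_i\int_{(a,b)}\langle\nabla g_i(\bar w),\bar w-w\rangle\,d\tilde\mu_i=\Big[\langle\tilde\psi,\bar x-x_0\rangle\Big]_a^{b-}=\Big[\langle\psi,\bar x-x_0\rangle\Big]_a^{b-}=0.$$

By (12), with the two points exchanged, $g_i(w)=0$ and $\nabla g_i(w)=\nabla g_i(\bar w)$, $\tilde\mu_i$-a.e. So Definition 5 holds on $(a,b)$ in this case too.

Keep the original measures over the countable compact complement of these intervals. The gluing rule gives a classical multiplier with the same $\lambda_0$, end values and masses. ■

## 5 Two examples

In both examples the optimal process is identically zero, and (a), (b) and (c) all hold. The first uses a self similar spline, in the manner of Robbins [16], but here only the multiplier chatters.

**Example 11 (Infinitely many impulses may be necessary).** Let $r>1$ satisfy $r+1/r=1+\sqrt3$, and put $\beta=1/(1+\sqrt3)$. Define

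$$Y(t)=\tfrac16(t-1)^2(t-\beta)\ \text{ on }[1/r,r],\qquad Y(r^2t)=r^6Y(t),\qquad Y(0)=0.$$

Substitution shows that $Y$ is $C^1$ and non negative, with positive zeros $r^{2k}$, and that $Y''$ jumps downwards at each $r^{2k+1}$. So $d\nu^*=dt-dY''$ is a sum of positive atoms at the points $r^{2k+1}$.

With $k_0=\int_0^1Y\,dt$ and free end points, consider

$$\min\int_0^1(x+k_0v+u^2)\,dt-Y''(1)x(1),\qquad x'''=v-u,\quad\dot v=0,\quad x\ge0,\quad u\ge0.$$

Integration by parts turns the cost into $\int x\,d\nu^*+\int(Yu+u^2)\,dt$, so the zero process is optimal.

Let $\nu$ and $y\,dt$ be the multipliers of the two constraints. The adjoint and transversality conditions give $dy''=\lambda_0dt-d\nu$, $y(1)=y'(1)=0$, and

$$\int x\,d\nu+\int yu\,dt=\lambda_0\Big(\int x\,d\nu^*+\int Yu\,dt\Big)$$

for every trajectory. The trajectory $x=v=u=1$ shows that a non trivial multiplier has $\lambda_0>0$, say $\lambda_0=1$.

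Now approximate the trajectory $x(t)=r^{-3}Y(rt)$, $v=1$, whose control is a sum of positive atoms at the points $r^{-2k}$, $k\ge1$. The right side vanishes in the limit. Hence $\nu$ is carried by $0$ and the odd powers of $r$, and $y\ge0$ has double zeros at the even powers. Between two consecutive double zeros, $y-Y$ is a $C^1$ quadratic spline with one knot, so it vanishes. Thus $y=Y$ and $\nu=\nu^*$. The multiplier is unique and has infinitely many atoms.

**Example 12 (Smooth data are not enough).** Let $K\subset[1/4,3/4]$ be a Cantor set of measure zero, and let $\gamma$ be a non atomic probability measure on $K$. Put $p(t)=\gamma((t,1])$. Let $a$ be a $C^\infty$ function which vanishes exactly on $K$, to infinite order. Then $ap$ is $C^\infty$, because $p$ is bounded and locally constant outside $K$. Let $\chi\ge0$ be $C^\infty$ and vanish exactly on $[1/4,3/4]$. Consider

$$\min\int_0^1(u^2+apu)\,dt,\qquad\dot x=au,\quad x(0)=x(1)=0,\quad x\ge-\chi.$$

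The cost equals $\int u^2dt+\int x\,d\gamma\ge0$, so the zero process is optimal. If $\nu$ is the measure of the state constraint, (10) gives $a\psi=\lambda_0ap$ and $d\psi=-d\nu$. Therefore every non trivial multiplier has $\lambda_0>0$ and $\nu=\lambda_0\gamma$, which is singular continuous.
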